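# NECESSARY AND SUFFICIENT CONDITIONS FOR SECOND ORDER POLYHEDRAL DIFFERENTIAL INCLUSIONS UNDER A GENERIC RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Bolza problem with a finite convex cost for the inclusion $P_0x+P_1x'-Qx''\le d$. Mahmudov proved that Euler–Lagrange and transversality conditions are sufficient for the optimality of an interior trajectory. We assume a rank condition, valid in particular when the maximal minors of $Q$ are nonzero, and obtain conditions that are necessary and sufficient for every initial state and every closed convex terminal set. No interiority, Slater, controllability or boundedness assumption is made. The multiplier is bounded and the adjoint arc has finitely many jumps. The multiplier may be negative only on constraints active along all feasible trajectories, and we prove that the set of these constraints changes finitely often. Examples show that neither this freedom of sign nor the rank condition can be omitted.

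**Key words:** *polyhedral inclusion, Euler–Lagrange, constraint qualification, implicit equality, transversality*

**Mathematics Subject Classification:** *49K21, 49K15, 34A60, 90C46*

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize}\quad \Phi(x)=\int_0^1g(z(t),t)\,dt+\varphi(z(1)),\qquad z=(x,x'),\tag{1.1}$$

$(P_C)$ subject to

$$x''(t)\in F(z(t))\ \text{ a.e.},\qquad z(0)=\alpha,\qquad z(1)\in S,\tag{1.2}$$

where

$$F(z)=\{u\in\mathbb R^n:s(z,u)\ge0\},\qquad s(z,u)=d-Pz+Qu,\qquad P=(P_0\ P_1).$$

Here $P_0,P_1,Q$ are $m\times n$ matrices and $S\subset\mathbb R^{2n}$ is closed and convex. The functions $\varphi$ and $g(\cdot,t)$ are finite and convex, and each $g(z,\cdot)$ is integrable. An *arc* is a function $x\in W^{2,1}$. Its state is $z_x=(x,x')$ and its slack is $s_x=s(z_x,x'')$; the subscript is often omitted. An index set used as a subscript selects rows.

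Mahmudov [7, Theorem 4.1] treats $S=\mathbb R^{2n}$ and polyhedral costs depending on $x$ alone. He shows that a trajectory $\tilde x$ interior to $\operatorname{dom}F$ is optimal if a sufficiently smooth $\lambda\ge0$ and $x^*=Q^*\lambda$ satisfy

$$\begin{gathered}(x^{*\prime}+P_1^*\lambda)'\in P_0^*\lambda+\partial g(\tilde x,t),\qquad\langle\lambda,s_{\tilde x}\rangle=0,\\ -x^{*\prime}(1)-P_1^*\lambda(1)\in\partial\varphi(\tilde x(1)),\qquad x^*(1)=0.\end{gathered}\tag{1.3}$$

The discrete analogue of (1.3) is also necessary, for all initial data and without a Slater condition [7, Section 2]. Our aim is a continuous-time theorem with this property.

Call $J\subset\{1,\dots,m\}$ *attainable* if the system $s\ge0$, $s_J=0$ has a solution $(z,u)$. Put $R(\sigma)=\sigma^2Q-\sigma P_1-P_0$. Our assumption is

$$\operatorname{rank}_{\mathbb R(\sigma)}R_J(\sigma)=\operatorname{rank}Q_J\quad\text{for every attainable }J.\tag{R}$$

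We write $(\mathrm R^*)$ if the equality holds for all $J$. There are three basic cases.

1. If the maximal minors of $Q$ are nonzero, then $(\mathrm R^*)$ holds for all $P$ and $d$, since $\operatorname{rank}Q_J\le\operatorname{rank}R_J\le\min\{|J|,n\}$. Such matrices $Q$ form an open dense set.
2. Linear systems $x''\in A_0x+A_1x'+U$, with $U$ a polyhedron, satisfy $(\mathrm R^*)$, since $R=Q(\sigma^2-\sigma A_1-A_0)$.
3. If simultaneously active rows of $Q$ are always independent, then (R) holds.

Condition (R) excludes an attainable row with $Q_i=0$ and a nonzero corresponding row of $P$. It does allow the implicit state constraint $z\in\operatorname{dom}F$ to be active, even along all feasible trajectories.

Our main result, Theorem 4.5, characterizes optimality under (R) by (1.3) with two changes. A component of the bounded function $\lambda$ is free in sign where its constraint is active for every feasible trajectory. The adjoint arc may also have finitely many jumps, normal to faces of sets described in Lemma 4.1 (intersected with $S$ at $t=1$). The constraints and faces concerned are determined by the feasible set and do not depend on the cost. We do not give an algorithm for identifying them.

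Sufficient conditions and duality for higher orders and state constraints were developed in [8, 9]. Near an interior trajectory $F$ is Lipschitz [19], so the general Euler–Lagrange theory [18] supplies necessary conditions. The difficulty therefore lies at the boundary. There, convex duality [14] and normality theorems [2] use interiority or constraint qualifications. The Dubovitskii–Milyutin theory of nonregular mixed constraints [5] allows the cost multiplier to vanish, and so does not characterize optimality.

The closest result without a Slater condition known to us is that of Shindin and Weiss [16]. They prove strong duality for linear costs and constraints $AU(t)\le\beta+bt$ on a nondecreasing function $U$. Their model does not allow the admissible velocities to vary with the state as they do in (1.2).

Several ideas below are borrowed. Passing to implicit equalities and minimal faces is due to Ben-Tal, Ben-Israel and Zlobec [1] and Borwein and Wolkowicz [3]; for faces of reachable sets see Olech [10]. With infinitely many constraints this passage does not by itself produce multipliers. Removing degeneracy by perturbing the right-hand side goes back to Charnes [4] and is used in [16]. Section 2 uses geometric control theory [20] and is in the spirit of the switching bounds of Sussmann [17] and Shen [15]. For local algebraic tests in continuous linear programming, compare Perold [11].

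Section 2 shows how a homogeneous multiplier keeps constraints active on intervals. Section 3 constructs multipliers by approximation. Section 4 contains the structure theorem for the feasible set, the main theorem and the examples.

## 2 Active Constraints of Second Order Polyhedral Inclusions

We assume (R) throughout. Intervals lie in $[0,1]$, and relations between measurable functions hold almost everywhere. Outside Lemma 2.1, $K$ and $N$ denote constants depending only on $P$ and $Q$. *Few* means finitely many, and at most $N$ if $(\mathrm R^*)$ holds.

Write $z'=Az+Bx''$, where $A(z_0,z_1)=(z_1,0)$ and $Bu=(0,u)$. For $\gamma\in L^1$ the adjoint system is

$$-p'=A^*p+P^*\lambda+\gamma,\qquad B^*p=Q^*\lambda.\tag{2.1}$$

Let $\lambda$ be bounded and $p$ piecewise absolutely continuous on $[a,b]$, with an additional value $p(b+)$. Put $[p](t)=p(t+)-p(t-)$. If $\eta=z_x-z_{\tilde x}$ vanishes at $a$, integration of $\langle p,\eta\rangle'$ gives

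$$\int_a^b\langle\gamma,\eta\rangle dt+\langle p(b+),\eta(b)\rangle=\int_a^b\langle\lambda,s_x-s_{\tilde x}\rangle dt+\sum_{a<t\le b}\langle[p](t),\eta(t)\rangle.\tag{2.2}$$

We shall use two elementary facts.

**(F1)** If $J\neq\emptyset$ is not attainable, there is $c>0$ such that $\min_is_i\ge-c$ implies $\max_{i\in J}s_i>c$. Indeed, the polyhedral function $\max\{\max_Js_i,\max_i(-s_i)\}$ is positive and attains its infimum.

**(F2)** For a subspace $M\subset\mathbb R^l$ there is $K_M$ such that every $y\ge0$ satisfies $|y|\le K_M|\operatorname{proj}_My|$, unless $\operatorname{supp}y$ contains the support of a nonzero $v\ge0$ orthogonal to $M$. This follows by compactness on each face of the orthant.

**Lemma 2.1.** *Let $\mathcal V$ be a finite-dimensional space of real exponential polynomials and $0<\varepsilon\le1$. Let $\phi:[a,b]\to\mathbb R^l$ be continuous and not identically zero. Suppose that for each $\tau\in[a,b]$ there is $f_\tau\in\mathcal V^l$ with*

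$$|\phi(t)-f_\tau(t)|\le K\Big|\int_\tau^t|\phi(r)|\,dr\Big|,\qquad t\in[a,b].\tag{2.3}$$

*Then $[a,b]$ splits into at most $N(\mathcal V,l,K,\varepsilon)$ intervals inside each of which $\phi\ne0$ and $\phi/|\phi|$ has oscillation at most $\varepsilon$.*

*Proof.* Nonzero members of a fixed finite-dimensional space of exponential polynomials have a bounded number of zeros in $[0,1]$. Apply this to $|f|^2$, $\langle f,f'\rangle$ and $f_i'|f|^2-f_i\langle f,f'\rangle$. It gives $k_0$ such that, for each nonzero $f\in\mathcal V^l$, the interval $[0,1]$ splits into at most $k_0$ pieces inside which $f\ne0$ and $|f|$ and all $f_i/|f|$ are monotone.

The function $\phi$ vanishes on no interval. Otherwise $f_\tau=0$ for $\tau$ in that interval, and Gronwall's inequality gives $\phi\equiv0$. After subdividing, we may assume $K(b-a)\le\delta:=\varepsilon/16$.

Call $[t',t'']$ a *valley* if it contains a point $t$, its bottom, with $2|\phi(t)|<\min\{|\phi(t')|,|\phi(t'')|\}$. We claim that the number of disjoint valleys is bounded. Colour each triple of bottoms $b_i<b_j<b_h$ according to whether $\max_{[b_i,b_j]}|\phi|\le\max_{[b_j,b_h]}|\phi|$. Given enough valleys, Ramsey's theorem yields $k_0+3$ bottoms for which, after renumbering, $\pi_j=\max_{[b_j,b_{j+1}]}|\phi|$ is monotone.

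Suppose it is nondecreasing and take $f=f_{b_1}$; in the other case argue from the last bottom. Then $|\phi-f|\le\delta\pi_j$ on $[b_1,b_{j+1}]$. For $j\ge2$, the function $|f|$ is less than $(\frac12+\delta)\pi_j$ at both ends of $[b_j,b_{j+1}]$ and at least $(1-\delta)\pi_j$ somewhere inside. This contradicts the choice of $k_0$.

A family of compact intervals with at most $k$ disjoint members can be pierced by $k$ points. Hence a bounded number of cuts leaves pieces containing no valley. Cut each piece again at a maximum point of $|\phi|$. On the left part, $|\phi(t')|\le2|\phi(t)|$ whenever $t'<t$. Thus (2.3), with $\tau$ the left endpoint, gives $|\phi-f_\tau|\le2\delta|\phi|$. On the right part use the right endpoint.

In both cases $f_\tau\not\equiv0$. Wherever $f_\tau\ne0$, we have $\phi\ne0$, and the two directions differ by at most $4\delta$. Finally, a bounded number of cuts makes the oscillation of $f_\tau/|f_\tau|$ at most $\varepsilon/2$. □

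For each $J$ choose $J^0\subset J$ indexing a basis of the rows of $Q_J$, and a right inverse $Q_{J^0}^+$ of $Q_{J^0}$. Set

$$\Gamma^J=Q_{J^0}^+P_{J^0},\qquad A^J=A+B\Gamma^J,\qquad C^J=Q\Gamma^J-P.$$

Then $C^J_{J^0}=0$, and every arc satisfies

$$x''=\Gamma^Jz+Q_{J^0}^+(s-d)_{J^0}+w,\qquad w(t)\in\ker Q_J.\tag{2.4}$$

**Lemma 2.2.** *Let $J$ be attainable.*

(i) *Along arcs with $s_{J^0}=0$, the function $s_J$ is analytic and is determined affinely by the state at any one instant.*

(ii) *If $Q^*\omega=0$ and $\operatorname{supp}\omega\subset J$, then for every arc and every $\tau$,*

$$\langle\omega,s(t)\rangle=f_\tau(t)+\int_\tau^t\big\langle\omega,C^Je^{(t-r)A^J}BQ_{J^0}^+s_{J^0}(r)\big\rangle dr,\tag{2.5}$$

*where $f_\tau$ is a combination of the functions $t^ke^{\mu t}$ with $k\le2n$ and $\mu\in\{0\}\cup\operatorname{spec}A^J$.*

*Proof.* Define $\Delta(\sigma)v=\sigma^2v-\Gamma^J(v,\sigma v)$. Then $\det\Delta\not\equiv0$ and $(\sigma-A^J)(v,\sigma v)=B\Delta(\sigma)v$. Consequently

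$$R(\sigma)\Delta(\sigma)^{-1}=Q+C^J(\sigma-A^J)^{-1}B.$$

By (R), the rows $J$ of this matrix are spanned by its rows $J^0$, which equal $Q_{J^0}$. They therefore annihilate $\ker Q_J$. Expansion at infinity gives $C_J^Je^{tA^J}Bw=0$ for $w\in\ker Q_J$.

Apply variation of constants to (2.4). The term $w$ contributes nothing to $C_J^Jz$. If $s_{J^0}=0$, then $s_J-C_J^Jz$ is a fixed vector, which proves (i). For (ii), use $\langle\omega,s\rangle=\langle\omega,d+C^Jz\rangle$. □

Fix an attainable set $I$ with complement $E$. An *$I$-trajectory* is an arc with $s\ge0$ and $s_I=0$. It is *strict* on $[a,b]$ if every $s_i$, $i\in E$, is bounded away from zero on each compact subinterval of $(a,b)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto $L=Q_E(\ker Q_I)$, and put

$$\Omega=\{\omega:Q^*\omega=0,\ \omega_E\ge0,\ \omega_{I\setminus I^0}=0\}.$$

The map $\omega\mapsto\omega_E$ identifies $\Omega$ with $L^\perp\cap\mathbb R^E_+$. Fix finitely many nonzero generators of this cone. Along an $I$-trajectory, $\langle\omega,d-Pz(t)\rangle\ge0$ for all $t$ and all $\omega\in\Omega$.

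A state $\zeta$ is *$I$-interior* if $\langle\omega,d-P\zeta\rangle>0$ for every generator. By separation, this means that $s_{I^0}(\zeta,u)=0$ and $s_E(\zeta,u)>0$ for some $u$.

Differences of arcs with $s_{I^0}=0$ are described by

$$\eta'=A^I\eta+Bw,\qquad w\in\ker Q_I,\qquad s_x-s_{\tilde x}=C^I\eta+Qw.\tag{2.6}$$

Let $Y$ be the span of the vectors $e^{tA^I}Bw$, $w\in\ker Q_I$. It is invariant for (2.6), and the system is controllable on $Y$ in any positive time. This gives a third fact.

**(F3)** Suppose an arc with $s_{I^0}=0$ joins $\zeta$ to $\zeta'$ on $[a,b]$. Then the states reached from $\zeta$ by such arcs form $\zeta'+Y$. Moreover, any two short arcs of this kind, one starting from $\zeta$ at $a$ and the other ending at $\zeta'$ at $b$, are parts of a single such arc.

We also use the reduced adjoint system

$$-p'=A^{I*}p-C_E^{I*}\lambda_E+\gamma,\qquad B^*p-Q_E^*\lambda_E\perp\ker Q_I.\tag{2.7}$$

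A solution of (2.7) becomes a solution of (2.1) on setting $\lambda_{I\setminus I^0}=0$ and determining $\lambda_{I^0}$ from $Q^*\lambda=B^*p$.

**Theorem 2.3.** *Let $x$ be an $I$-trajectory on $[a,b]$ whose state is $I$-interior almost everywhere. Let $(p,\lambda_E)$ solve (2.7) with $\gamma=0$, with $p$ absolutely continuous and $\lambda_E$ bounded. Suppose that $\lambda_E\ge0$, $\lambda_E\not\equiv0$ and $\langle\lambda_E,s_E\rangle=0$. Then $[a,b]$ splits into few intervals on each of which some $s_i$, $i\in E$, vanishes identically.*

*Proof.* Write $\lambda,s$ for $\lambda_E,s_E$, and discard the null set where the pointwise relations fail. By interiority and complementarity, $\operatorname{supp}\lambda(t)$ supports no nonzero nonnegative vector of $L^\perp$. Thus $|\lambda|\le K|\Pi\lambda|$ by (F2).

By (2.7), $\Pi\lambda$ is a fixed linear function of $p$. Variation of constants shows that it satisfies (2.3). Let $\varepsilon$ be a small number, fixed below. By Lemma 2.1 we may work on an interval where $\hat\lambda=\lambda/|\Pi\lambda|$ is defined and $\Pi\hat\lambda$ has oscillation at most $\varepsilon$. Note that $1\le|\hat\lambda|\le K$.

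*Claim.* Let $\emptyset\ne G\subset E$ and $\delta\ge\varepsilon$. Suppose that $\hat\lambda_i\le\delta$ on an interval for all $i\notin G$. Then either $s_G=0$ there, or the interval splits into few pieces on each of which $\hat\lambda_i\le K_1\delta$ for some $i\in G$. The constant $K_1\ge1$ depends only on $P,Q$.

Let $M=L^\perp\cap\mathbb R^G$, with orthogonal projection $\Pi_G$. For two instants $t,t'$ put $y=\hat\lambda(t)-\hat\lambda(t')$. Then

$$|y-\Pi_Gy|\le K(|\Pi y|+|y_{E\setminus G}|)\le K\delta.\tag{2.8}$$

Suppose first that, for some $t'$, the set $\operatorname{supp}s_G(t')$ supports a unit vector $v\ge0$ orthogonal to $M$. Then $\langle v,\hat\lambda(t)\rangle=\langle v,y\rangle\le K\delta$ for all $t$. Choose $i$ with $v_i\ge m^{-1/2}$.

Otherwise $|s_G|\le K|\Pi_Gs|$ by (F2). Every vector of $M$ extends to some $\omega\in\ker Q^*$ supported in $I\cup G$, so $\Pi_Gs$ is continuous. If $I\cup G$ is attainable, $\Pi_Gs$ satisfies (2.3) by Lemma 2.2. If not, it is bounded away from zero by (F1). Under $(\mathrm R^*)$ the first argument always applies, since the proof of Lemma 2.2 uses only the rank equality.

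Hence either $s_G=0$, or there are few pieces on which $\hat s=s_G/|\Pi_Gs|$ satisfies $1\le|\hat s|\le K$ and $\Pi_G\hat s$ has oscillation at most $\varepsilon$. On such a piece, complementarity and (2.8) give

$$\langle\hat s(t'),\hat\lambda(t)\rangle+\langle\hat s(t),\hat\lambda(t')\rangle=-\langle\hat s(t)-\hat s(t'),y\rangle\le K\delta.$$

Both terms on the left are nonnegative. Fix $t'$ and choose $i$ with $\hat s_i(t')\ge m^{-1/2}$. This proves the claim.

Start with $G=E$ and $\delta=\varepsilon$, and apply the claim repeatedly, each time removing $i$ from $G$. If $G$ became empty on some piece, we would have $|\hat\lambda|\le\sqrt m\,K_1^m\varepsilon$ there. Choose $\varepsilon$ so that this is less than $1$. Then every branch ends with $s_G=0$ for a nonempty $G$. □

## 3 Optimization of the Perturbed Polyhedral Problem

Fix *nodes* $a=t_0<\dots<t_k=b$, attainable sets $I_j$, and subspaces $V_j\subset\mathbb R^{2n}$, $1\le j\le k$. On the *stage* $[t_{j-1},t_j]$ the symbols $I,E,\Pi,\Omega,Y$ refer to $I_j$. Let $\tilde x$ be an arc that is an $I$-trajectory on every stage, with state $\tilde z$.

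Denote by $\mathcal A$ the affine space of arcs satisfying

$$z(a)=\tilde z(a),\qquad s_I=0\text{ on every stage},\qquad z(t_j)-\tilde z(t_j)\in V_j.$$

By Lemma 2.2(i), $\mathcal A$ is parametrized by the function $w$ in (2.6), subject to finitely many linear *node equations* on $\eta(t_1),\dots,\eta(t_k)$. In this section we assume that $\tilde x$ minimizes

$$\ell(x)=\int_a^b\langle\gamma,z\rangle dt+\langle\xi,z(b)\rangle,\qquad\gamma\in L^1,$$

over $\{x\in\mathcal A:s_x\ge0\}$.

Let $\rho\ge1+|\tilde x''|$ be integrable. The Hilbert space $H=L^2(dt/\rho)$ embeds in $L^1$. Put $\mathcal A_\rho=\{x\in\mathcal A:x''\in H\}$.

**Lemma 3.1.** *For all small $\varepsilon>0$ there are, on each stage, functions $p_\varepsilon$, $e_\varepsilon$ and $\lambda_\varepsilon\ge0$, and at most $N$ atoms $(t,\omega)\in[t_{j-1},t_j]\times\Omega$, with the following properties.*

(i) *The pair $(p_\varepsilon,\lambda_\varepsilon)$ satisfies the differential equation in (2.7), and*

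$$B^*p_\varepsilon+e_\varepsilon-Q_E^*\lambda_\varepsilon\perp\ker Q_I,\qquad|\lambda_\varepsilon|\le K|\Pi\lambda_\varepsilon|,\qquad\int\rho|e_\varepsilon|^2dt\to0.$$

(ii) *Inside the stage, $p_\varepsilon$ is absolutely continuous apart from jumps $-P^*\omega$ at the atoms.*

(iii) *For every $x\in\mathcal A_\rho$,*

$$\limsup_{\varepsilon\to0}\Big(\int_a^b\langle\lambda_\varepsilon,(s_x)_E\rangle dt+\sum_{(t,\omega)}\langle\omega,d-Pz_x(t)\rangle\Big)\le\ell(x)-\ell(\tilde x).\tag{3.1}$$

*Proof.* Let $\mathbf 1_E$ be the indicator vector of $E$. Choose $\kappa>0$ larger than the spectral radii of all $A^J$, and so large that

$$\big\langle\omega,\mathbf 1_E-C^J(\kappa-A^J)^{-1}BQ_{J^0}^+(\mathbf 1_E)_{J^0}\big\rangle>0\tag{3.2}$$

for every generator $\omega$, where $J=I\cup\operatorname{supp}\omega$. This choice depends only on $P,Q$. Replace $d$ by $d^\varepsilon(t)=d+\varepsilon e^{\kappa t}\mathbf 1_E$, and call the new slack $s^\varepsilon$.

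Let $x_\varepsilon$, with parameter $w_\varepsilon$, solve the strongly convex problem

$$\text{minimize}\quad f(x)=\ell(x)+\tfrac12\|w\|_H^2,\qquad x\in\mathcal A_\rho,\quad s_x^\varepsilon\ge0.$$

Since $f(x_\varepsilon)\le\ell(\tilde x)$, the $w_\varepsilon$ are bounded. Their weak cluster points give arcs with $s\ge0$, so $\liminf\ell(x_\varepsilon)\ge\ell(\tilde x)$. Hence $w_\varepsilon\to0$ in $H$. Set $e_\varepsilon=w_\varepsilon/\rho$.

For $y\in\prod_jC([t_{j-1},t_j];\mathbb R^{E})$, consider the infimum of $f$ subject to $(s^\varepsilon)_E\ge y$. This function of $y$ is convex, nondecreasing and bounded near $0$. It therefore has a subgradient at $0$, given by nonnegative measures $\mu^j$.

Call an arc *smooth* if it is $C^2$ on each closed stage. There are smooth arcs in $\mathcal A$: stagewise continuous inputs $w$ in (2.4) are dense in $L^1$, and so produce the same finite-dimensional affine space of node values. For smooth $x\in\mathcal A$ and $0<\theta<1$, the arc $x_\varepsilon+\theta(x-x_\varepsilon)$ has perturbed slack at least $\theta s_x^\varepsilon$. Thus

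$$f'(x_\varepsilon)(x-x_\varepsilon)\ge\sum_j\int\langle(s_x^\varepsilon)_E,d\mu^j\rangle.\tag{3.3}$$

The difference of the two sides is affine in $x$ and nonnegative, hence constant. Introducing multipliers $\xi_j$ for the node equations, we get

$$\int\big(\langle\gamma,\eta\rangle+\langle e_\varepsilon,w\rangle\big)dt+\langle\xi,\eta(b)\rangle+\sum_j\langle\xi_j,\eta(t_j)\rangle=\sum_j\int\langle C_E^I\eta+Q_Ew,d\mu^j\rangle$$

for all stagewise continuous $w$ in (2.6), with $\eta(a)=0$.

Solve $-dp_\varepsilon=(A^{I*}p_\varepsilon+\gamma)dt-C_E^{I*}d\mu^j$ backwards from $p_\varepsilon(b+)=\xi$, with additional jumps $-\xi_j$ at the nodes. Integration by parts turns the last identity into

$$\int\langle B^*p_\varepsilon+e_\varepsilon,w\rangle dt=\sum_j\int\langle Q_Ew,d\mu^j\rangle.$$

Write $\mu^j=\lambda_\varepsilon dt+\nu^j$, with $\nu^j$ singular. The orthogonality in (i) follows. Also $\nu^j$ takes values in $L^\perp\cap\mathbb R_+^E$, which we identify with $\Omega$.

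Define

$$\Psi(x)=\int\langle\lambda_\varepsilon,(s_x^\varepsilon)_E\rangle dt+\sum_j\int\langle d^\varepsilon-Pz_x,d\nu^j\rangle.$$

By (2.4) and the identity $\langle\lambda_\varepsilon,Q_Ew\rangle=\langle B^*p_\varepsilon+e_\varepsilon,w\rangle$, this is a finite continuous affine functional on $\mathcal A_\rho$. On smooth arcs it equals the right side of (3.3). Stagewise continuous parameters satisfying the finitely many node equations are dense among all parameters in $H$ satisfying them. Therefore

$$f'(x_\varepsilon)(x-x_\varepsilon)=\Psi(x)-\Psi(x_\varepsilon),\qquad x\in\mathcal A_\rho.$$

Now (3.3) gives $\Psi(x_\varepsilon)\le0$. All terms of $\Psi(x_\varepsilon)$ are nonnegative, so all vanish. Hence $\Psi(x)\to\ell(x)-\ell(\tilde x)$. Replacing $d^\varepsilon$ by $d$ can only decrease $\Psi(x)$, which proves (iii).

Finally, take a generator $\omega$ and consider $\phi=\langle\omega,d^\varepsilon-Pz_{x_\varepsilon}\rangle\ge0$ on a stage. If $J=I\cup\operatorname{supp}\omega$ is not attainable, (F1) shows that $\phi$ has no zeros for small $\varepsilon$.

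If $J$ is attainable, substitute $s=s^\varepsilon-\varepsilon e^{\kappa t}\mathbf 1_E$ in (2.5). This gives the same formula for $s^\varepsilon$, with a new $f_\tau$ whose coefficient of $e^{\kappa t}$ is nonzero by (3.2). Since $|s_J^\varepsilon|\le K\phi$, the function $\phi$ satisfies (2.3) and is not identically zero. By Lemma 2.1 it has at most $N$ zeros.

Away from the zeros of these finitely many functions, $\langle\omega,d^\varepsilon-Pz_{x_\varepsilon}\rangle>0$ for all nonzero $\omega\in\Omega$. Since the terms of $\Psi(x_\varepsilon)$ vanish, $\nu^j$ is carried by those zeros, and (F2) gives $|\lambda_\varepsilon|\le K|\Pi\lambda_\varepsilon|$. □

**Theorem 3.2.** *Suppose in addition that some $\bar x\in\mathcal A$ is a strict $I$-trajectory on every stage. Then (2.7) has a stagewise solution with $p$ piecewise absolutely continuous, $p(b+)=\xi$, and the following properties.*

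(i) *The function $\lambda_E$ is bounded and nonnegative, and $\langle\lambda_E,(s_{\tilde x})_E\rangle=0$.*

(ii) *Inside each stage $p$ has at most $N$ jumps. Each has the form $-P^*\omega$, where $\omega\in\Omega$ and $\langle\omega,d-P\tilde z(t)\rangle=0$.*

(iii) *Every $x\in\mathcal A$ with $s_x\ge0$ near the nodes satisfies*

$$\sum_{j=1}^k\langle[p](t_j),z_x(t_j)-\tilde z(t_j)\rangle\ge0.\tag{3.4}$$

*Proof.* Among the arcs in (iii), choose countably many whose node values are dense in the set of all their node values. Choose an integrable $\rho$ such that $\mathcal A_\rho$ contains them and $\bar x$. For this, add to $1+|\tilde x''|$ a convergent series of positive multiples of the functions $|x''|$. Apply Lemma 3.1.

For $x=\bar x$ all terms in (3.1) are nonnegative. Strictness shows that the integrals of $\lambda_\varepsilon$ and the weights of the atoms are bounded on each compact subinterval $T$ of an open stage.

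Fix $\tau$ inside a stage. Subtracting $e^{(\tau-t)A^{I*}}y$, with $y\perp Y$, from $p_\varepsilon$ on that stage preserves Lemma 3.1(i),(ii). We may thus assume $p_\varepsilon(\tau+)\in Y$.

Take $T$ containing $\tau$ in its interior. By variation of constants, $p_\varepsilon(t)-e^{(\tau-t)A^{I*}}p_\varepsilon(\tau+)$ is bounded on $T$. For a basis $(w_i)$ of $\ker Q_I$, the functions

$$\langle Bw_i,p_\varepsilon\rangle=\langle Q_Ew_i,\lambda_\varepsilon\rangle-\langle w_i,e_\varepsilon\rangle$$

are bounded in $L^1(T)$. Moreover, $y\mapsto\sum_i\int_T|\langle e^{(\tau-t)A^I}Bw_i,y\rangle|dt$ is a norm on $Y$. It follows that $p_\varepsilon$ is locally bounded inside the stage, uniformly in $\varepsilon$. Lemma 3.1(i) also gives

$$|\lambda_\varepsilon|\le K(|p_\varepsilon|+|e_\varepsilon|).$$

Pass to a sequence along which $p_\varepsilon(\tau+)$ and the positions of the atoms converge. We may also assume that the weights converge whenever the limiting position is not a node, and that $\lambda_\varepsilon\rightharpoonup\lambda_E$ locally in $L^2(\rho\,dt)$. Then $p_\varepsilon$ converges away from the limiting positions.

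The limit solves (2.7), has at most $N$ jumps $-P^*\omega$ inside each stage, and satisfies $\lambda_E\ge0$ and $|\lambda_E|\le K|p|$. By Gronwall's inequality, $p$ is bounded and extends absolutely continuously to both ends of the stage. Set $p(b+)=\xi$.

Let $x\in\mathcal A_\rho$ satisfy $s_x\ge0$ near the nodes. In (3.1), discard the nonnegative contributions of small neighbourhoods of the nodes. Pass to the limit, and then shrink the neighbourhoods. This gives

$$\int_a^b\langle\lambda_E,(s_x)_E\rangle dt+\sum_{(t,\omega)}\langle\omega,d-Pz_x(t)\rangle\le\ell(x)-\ell(\tilde x),$$

where the sum is over the atoms inside the stages. Taking $x=\tilde x$ proves the equalities in (i) and (ii). Comparison with (2.2) then gives (3.4) for these arcs, and density of the node values proves (iii). □

## 4 Optimization of Polyhedral Differential Inclusions with Arbitrary Initial Data

Let $D_+(I)$ be the convex set of states at which some $I$-trajectory, however short, begins. Let $D_-(I)$ be the set of states at which one ends. These sets can be read off from the data.

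**Lemma 4.1.** *A state $\zeta=(\zeta_0,\zeta_1)$ belongs to $D_\pm(I)$ if and only if*

(i) *$s(\zeta,u)\ge0$ and $s_I(\zeta,u)=0$ for some $u$, and*

(ii) *for every $\sigma$ near $\pm\infty$ there is $v$ such that*

$$y=d-P\zeta-\sigma^{-1}P_0\zeta_1+R(\sigma)v\quad\text{satisfies}\quad y\ge0,\quad y_I=0.\tag{4.1}$$

*Moreover, $D_\pm(I)$ is defined by the lexicographic nonnegativity of finitely many affine maps.*

*Proof.* Time reversal replaces $P_1,\zeta_1,R(\sigma)$ by $-P_1,-\zeta_1,R(-\sigma)$ and preserves (R). So it suffices to treat $D_+$.

Order $\mathbb R(\sigma)$ by sign near $+\infty$. By Farkas' lemma over this field, (ii) is equivalent to solvability of (4.1) in $\mathbb R(\sigma)$. It is also equivalent to

$$\langle\omega(\sigma),d-P\zeta-\sigma^{-1}P_0\zeta_1\rangle\ge0\tag{4.2}$$

for finitely many polynomial generators of the cone $\{\omega:R^*\omega=0,\ \omega_E\ge0\}$. These are lexicographic conditions on coefficients affine in $\zeta$, while (i) defines a polyhedron.

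Let an arc start at $\zeta$ at time $0$, and write $x=\zeta_0+t\zeta_1+h$. Denoting Laplace transforms by hats, we see that $\sigma\hat s$ has the form $y$ in (4.1), with $v=\sigma\hat h$.

If $x$ is an $I$-trajectory on $[0,\delta]$, then (i) holds because the polyhedron is closed. Continue $x$ with $x''=0$. Then (4.1) holds up to $O(e^{-\delta\sigma})$. A negative rational function cannot be exponentially small, so (4.2) follows.

Conversely, assume (i) and (ii), and let $J\supset I$ be the active set at $(\zeta,u)$. Keep only the rows $J$ of (4.1). A minimal face of their solution set over $\mathbb R(\sigma)$ has the form $\{v:y_G=0\}$, where $G\subset J$ and $R_G$ has independent rows. By (R), so has $Q_G$. Solve

$$x''=u+Q_G^+P_G(z-\zeta),\qquad z(0)=\zeta.$$

Then $s_G=0$, so $\sigma\hat h$ lies in that face. Thus $\hat s_I=0$ and $\hat s_J\ge0$ near $+\infty$. The sign of each transform is the sign of the first nonzero Taylor coefficient, so $s_J\ge0$ for small $t>0$. The remaining slacks are positive at $0$. □

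**Lemma 4.2.** *If $x$ is an $I$-trajectory on $[a,b]$ whose state is $I$-interior on $(a,b]$, then some strict $I$-trajectory on $[a,b]$ has the same initial state.*

*Proof.* Fix $a'\in(a,b)$. A partition of unity gives a continuous $\bar u$ on $[a',b]$ with $s_{I^0}(z_x,\bar u)=0$ and $s_i(z_x,\bar u)\ge c>0$ for $i\in E$. Put

$$\theta(t)=\exp\Big(-\Lambda\int_t^b|\bar u-x''|\,dr\Big).$$

Perturb $x$ according to (2.6), with $\eta(a)=0$, $w=0$ before $a'$, and $w=\theta(\bar u-x'')$ afterwards. On $[a',b]$ we have $|\eta|\le K\theta/\Lambda$, and the new slack is

$$(1-\theta)s_x+\theta s(z_x,\bar u)+C^I\eta.$$

Its rows $I$ vanish by Lemma 2.2(i). For large $\Lambda$ its rows $E$ are at least $c\theta/2$. Let $a'$ run through a sequence tending to $a$, and take a convergent convex combination of the resulting arcs with positive weights. □

**Lemma 4.3.** *Let $x$ be an $I$-trajectory on $[a,b]$. Then $[a,b]$ splits into few intervals with the following property. On each of them, for some $I'\supset I$, the arc $x$ is an $I'$-trajectory and has the same end states as a strict $I'$-trajectory.*

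*Proof.* We use induction on $|E|$; the case $E=\emptyset$ is trivial. For each generator $\omega$ of $\Omega$, the function $\langle\omega,d-Pz\rangle$ either vanishes identically or has at most $N$ zeros. This follows from Lemmas 2.1 and 2.2 if $I\cup\operatorname{supp}\omega$ is attainable, and from (F1) otherwise. If one of these functions vanishes identically, enlarge $I$ and use induction.

Otherwise, cut at all their zeros and bisect the resulting intervals. Reversing time when necessary, we may assume that $z(t)$ is $I$-interior on $(a,b]$. Let $W\subset z(b)+Y$ be the convex set of states reached at $b$ by $I$-trajectories starting from $z(a)$.

Suppose $z(b)\in\operatorname{ri}W$. Then $z(b)$ is a convex combination, with positive weights, of the endpoint of the trajectory in Lemma 4.2 and another point of $W$. The same combination of trajectories is strict and has the required end states.

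Suppose $z(b)\notin\operatorname{ri}W$. Choose $\xi$ such that $\langle\xi,\cdot\rangle$ is nonconstant on $W$ and is minimized at $z(b)$. By Lemma 4.2, Theorem 3.2 applies with one stage, $V_1=\mathbb R^{2n}$ and $\gamma=0$. Interiority excludes jumps of $p$ inside $(a,b)$.

We show that $\lambda_E\not\equiv0$. Otherwise $\langle p,\eta\rangle$ is constant along (2.6), and (3.4) gives $\langle\xi,\eta(b)\rangle\ge0$ for all arcs of $\mathcal A$ with nonnegative slack near $a$ and $b$. Every $\zeta\in z(b)+Y$ close to $z(b)$ is $I$-interior, and so is the end state of a short arc with $s_{I^0}=0$ and $s_E>0$. By (F3), join this arc to an initial piece of $x$. The result belongs to $\mathcal A$ by Lemma 2.2(i). Hence $\xi\perp Y$, a contradiction.

Theorem 2.3 now gives few intervals on each of which $I$ can be enlarged. Apply the induction hypothesis on each. □

**Theorem 4.4.** *Suppose (R) holds and $(P_C)$ is feasible. There are few nodes $0=t_0<\dots<t_k=1$ and sets $I_j$ such that every feasible trajectory is an $I_j$-trajectory on $[t_{j-1},t_j]$, and one feasible trajectory is strict on all these stages.*

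*Proof.* The feasible set is closed and convex in the separable space $W^{2,1}$. Let $\hat x$ be a convergent convex combination, with positive weights, of a dense sequence in it. If a slack of $\hat x$ vanishes on an interval, the same slack vanishes there for every feasible trajectory. Apply Lemma 4.3 to $\hat x$ with $I=\emptyset$, and concatenate the strict trajectories. □

Put $I(t)=I_j$ on $(t_{j-1},t_j)$. This is exactly the set of constraints active near $t$ along all feasible trajectories. Define

$$D(t)=D_-(I(t-))\cap D_+(I(t+))\quad(0<t<1),\qquad D(1)=D_-(I(1-))\cap S.$$

Let $Z(t)$ be the smallest face of $D(t)$ containing the states of all feasible trajectories at time $t$.

A face of a finite lexicographic system is determined by how many leading components of each affine map vanish on it. By Lemma 4.1, the sets $Z(t)$, $t<1$, therefore come from a finite list depending only on the inequalities defining $F$. We can now state the main result.

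**Theorem 4.5.** *Suppose (R) holds. A feasible trajectory $\tilde x$ is optimal in $(P_C)$ if and only if there are $\lambda\in L^\infty$, a piecewise absolutely continuous $p=(p_0,x^*)$ with finitely many jumps, and an integrable $(\gamma_0,\gamma_1)(t)\in\partial g(\tilde z(t),t)$ such that*

(a) *almost everywhere,*

$$-p_0'=P_0^*\lambda+\gamma_0,\qquad-x^{*\prime}=p_0+P_1^*\lambda+\gamma_1,\qquad x^*=Q^*\lambda,$$

*and $\lambda_i(t)\ge0$ for $i\notin I(t)$;*

(b) *$p(1+)\in\partial\varphi(\tilde z(1))$;*

(c) *$\langle P_0\tilde x+P_1\tilde x'-Q\tilde x''-d,\lambda\rangle=0$ almost everywhere;*

(d) *$\langle p(t+)-p(t-),\zeta-\tilde z(t)\rangle\ge0$ for all $t\in(0,1]$ and $\zeta\in Z(t)$.*

*Under $(\mathrm R^*)$, the number of jumps of $p$ and the number of changes of $I(t)$ can be bounded in terms of $P_0,P_1,Q$ alone.*

*Proof. Sufficiency.* Let $x$ be feasible. By convexity, $\Phi(x)-\Phi(\tilde x)$ is at least the left side of (2.2). The right side is nonnegative by (a), (c) and (d), because $(s_x)_{I(t)}=0$ and $z_x(t)\in Z(t)$.

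*Necessity.* Under our assumptions on $g$, the integral functional is continuous on $L^\infty$, and its subgradients at $\tilde z$ are the integrable selections of $\partial g(\tilde z(t),t)$ [13]. By the sum rule, $\tilde x$ minimizes $\ell$ over the feasible set for one such selection $\gamma$ and some $\xi\in\partial\varphi(\tilde z(1))$.

Use the stages of Theorem 4.4, and let $V_j$ be the subspace parallel to $\operatorname{aff}Z(t_j)$. All feasible trajectories belong to $\mathcal A$. By minimality of the face, some feasible state at $t_j$ lies in $\operatorname{ri}Z(t_j)$ [12, Section 18]. Averaging gives one feasible trajectory $x^\circ$ with

$$z_{x^\circ}(t_j)\in\operatorname{ri}Z(t_j),\qquad j=1,\dots,k.\tag{4.3}$$

The feasible set equals $\{x\in\mathcal A:s_x\ge0,\ z_x(1)\in Z(1)\}$. Relative to $\mathcal A$, the arc $x^\circ$ is interior to the last constraint. The sum and chain rules therefore give $\xi'$ such that $\langle\xi',\zeta-\tilde z(1)\rangle\le0$ on $Z(1)$ and $\tilde x$ minimizes $\ell(x)+\langle\xi',z_x(1)\rangle$ over $\{x\in\mathcal A:s_x\ge0\}$. Apply Theorem 3.2 with terminal vector $\xi+\xi'$.

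It remains to split (3.4) into one inequality for each node. Let $\mathcal N$ be the affine space of node values $(z(t_1),\dots,z(t_k))$ of arcs with $z(0)=\alpha$ and $s_{I_j^0}=0$ on each stage.

Take $(\zeta_j)\in\mathcal N\cap\prod_jZ(t_j)$ and set $\zeta_0=\alpha$. Short $I_j$-trajectories begin at $\zeta_{j-1}$ and end at $\zeta_j$. Join them on each stage by (F3). By Lemma 2.2(i), the resulting arc belongs to $\mathcal A$, and its slack is nonnegative near the nodes. Thus (3.4) holds on all of $\mathcal N\cap\prod_jZ(t_j)$.

By (4.3), the relative interiors of these two convex sets meet. The normal cone of their intersection is then the sum of their normal cones [12, Corollary 23.8.1]. Hence

$$[p](t_j)=\theta_j+\theta_j',\qquad\langle\theta_j,\zeta-\tilde z(t_j)\rangle\ge0\ \text{ on }Z(t_j),\qquad(\theta_j')_j\perp\mathcal N-\mathcal N.$$

Solve $-q'=A^{I*}q$ backwards, with $q(1+)=0$ and $[q](t_j)=\theta_j'$. For every stagewise solution of (2.6) with $\eta(0)=0$,

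$$0=\int_0^1\langle B^*q,w\rangle dt+\sum_j\langle\theta_j',\eta(t_j)\rangle=\int_0^1\langle B^*q,w\rangle dt.$$

Thus $B^*q\perp\ker Q_I$ on each stage, and $(p-q,\lambda_E)$ still solves (2.7).

Replace $p$ by $p-q$, and reset $p(1+)=\xi$. The jumps at the nodes are now $\theta_j$ for $j<k$ and $\theta_k-\xi'$ at $1$. They satisfy (d). So do the other jumps, by Theorem 3.2(ii), since $\langle\omega,d-P\zeta\rangle\ge0$ on $D_+(I)$.

Complete $\lambda_E$ to $\lambda$ as described after (2.7). This function is bounded, and (a)–(c) hold. There are at most $k(N+1)$ jumps, which together with Theorem 4.4 proves the last assertion. □

**Remark 4.6.** If the costs depend only on $x$, then $p_0=-x^{*\prime}-P_1^*\lambda$. With $\lambda\ge0$ and no jumps, (a)–(c) become (1.3). The sufficiency argument needs no rank condition in this case, so it contains [7, Theorem 4.1]. Note also that $I(t)=\emptyset$ whenever some feasible trajectory has $s>0$ almost everywhere. Under (R), this alone yields a bounded nonnegative multiplier; no uniform margin is needed.

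**Example 4.7.** The freedom of sign is necessary even under $(\mathrm R^*)$. Take $n=1$ and a free endpoint, and minimize $-x(1)$ subject to

$$s_1=1+x''\ge0,\qquad s_2=-1-x-x''\ge0,\qquad x(0)=-\tfrac18,\quad x'(0)=\tfrac12.$$

Here $\operatorname{dom}F=\{x\le0\}$. The first constraint gives $x(\frac12)\ge0$, with equality only if $x''=-1$ on $[0,\frac12]$. Hence $I(t)=\{1\}$ there. Put

$$\tilde x(t)=-\tfrac12(t-\tfrac12)^2\quad(t\le\tfrac12),\qquad\tilde x(t)=\cos(t-\tfrac12)-1\quad(t\ge\tfrac12).$$

The adjoint equations are $x^*=\lambda_1-\lambda_2$ and $x^{*\prime\prime}=\lambda_2$. On $(\frac12,1)$, complementarity and transversality force $\lambda_1=0$ and $x^*=-\lambda_2=-\sin(1-t)$. Continue $x^*$ along its tangent line to $[0,\frac12]$, with $\lambda_2=0$ and $\lambda_1=x^*$. Theorem 4.5 shows that $\tilde x$ is optimal.

A nonnegative multiplier would require $x^*\ge0$ on $(0,\frac12)$, whereas $x^*(\frac12)<0$. So (1.3) has no solution. Adding a measure multiplier for $x\le0$ does not help: it is carried by $t=\frac12$ and leaves $x^*$ continuous.

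**Example 4.8.** Both Theorem 4.4 and Theorem 4.5 can fail without (R).

For Theorem 4.5, impose $x_1=0$ and $x_1'=x_2$ as four inequalities with $Q=0$. Take zero initial data and the cost $\int c(t)x_2\,dt$, where $c$ is continuous and of unbounded variation. The only feasible trajectory is $0$. Whatever the signs of $\lambda$, the equations in (a) force the first component of $p_0$ to equal $-c$. This is impossible.

For Theorem 4.4 we use Fuller's self-similar construction [6]. Let $q\in(0,1)$ solve $2(1-q)^2(1+q^2)=(1+q)^4$. On $[0,1]$ put

$$y(t)=-\frac{1-q}{2(1+q)(1+q^2)}+\frac t{1+q}-\frac{t^2}2.$$

This function changes sign once, at $\tau=\big(q+\sqrt{(1+q^2)/2}\big)/(1+q)$. Let $\psi''=\operatorname{sign}y$, with $\psi(0)=0$ and $\psi'(0)=(2\tau-1)/(1+q)$. Direct calculation shows that $\psi>0$ on $(0,1)$, and that both $h=y$ and $h=\psi$ satisfy

$$h(1)=-q^2h(0),\qquad h'(1)=-qh'(0).$$

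Extend both by $h(1+qt)=-q^2h(t)$ up to $T=1/(1-q)$. Then $\psi''=\operatorname{sign}y$, $y''=-\operatorname{sign}\psi$ and $\psi(T)=\psi'(T)=0$. If $x_1$ has the initial state of $y$ and $|x_1''|\le1$, then

$$\int_0^T(|x_1|-|y|)\,dt\ge\int_0^T\psi''(x_1-y)\,dt=\int_0^T(\psi x_1''+|\psi|)\,dt\ge0,$$

and the last integral vanishes only for $x_1=y$. Therefore the polyhedral constraints

$$|x_1''|\le1,\qquad x_2''\ge|x_1|,\qquad x_2'\le\int_0^T|y|\,dt,$$

with $x_2(0)=x_2'(0)=0$, force $x_1=y$. After rescaling time to $[0,1]$, we obtain a problem in which $I(t)$ changes infinitely often.
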